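# A Decidable Logic of Word Equations with Two Variables per Equation, Regular Expressions and Length Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study string constraints that combine word equations, regular memberships and Presburger constraints on lengths. Their satisfiability problem was recently shown to be undecidable. We prove that it is decidable when no word equation is negated and each equation contains at most two distinct variables. A formula may have any number of equations and variables, and a variable may occur any number of times and in any number of equations. The bound of two is optimal. The proof has two components: (i) a representation of solutions by nested powers and by pairs of words that follow Euclid's algorithm, and (ii) a local-to-global method for linear and divisibility constraints on the lengths of many such pairs. The resulting procedure enumerates solutions and proofs, and gives no complexity bound.

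## 1 Introduction

Makanin [17] showed that satisfiability of word equations is decidable, and Schulz [21] added regular memberships. The verification of string-manipulating programs also needs arithmetic on lengths. Decidability of this combination was open for decades, until it was recently settled in the negative [8, 18]. The task now is to locate the border of decidability.

The classical decidable fragments exclude cyclic dependencies between variables [1, 12]. Le [10] proposed two fragments with cyclic equations. Both are *quadratic*: each variable occurs at most twice. In the first, each arithmetic conjunct mentions at most one length. The second allows all Presburger constraints, and its cyclic parts have the form $xw_1=w_2x$. Lin and Majumdar [13] proved decidability for regular-oriented equations, and Day and Konefal [5] for quadratic equations in at most two unknowns. None of these results covers the following constraint, where $a,b$ are letters:

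$$
\begin{aligned}
\varphi_c\equiv{}& x\,bba\,y=y\,abb\,x\ \wedge\ x'\,bba\,y'=y'\,abb\,x'\ \wedge\ z\,xaxb=xaxb\,z\\
&\wedge\ |x'|=|x|+1\ \wedge\ |y'|=|y|\ \wedge\ |z|>|x|.
\end{aligned}
$$

It has five variables, one of which occurs six times. Its arithmetic part also couples two runs of Euclid's algorithm (Sect. 3.3).

In this work we bound only the number of distinct variables in each single equation.

**Contributions.**

- We prove decidability of the fragment $\mathtt{STR}_2$, in which word equations occur positively and have at most two distinct variables each. Regular memberships and Presburger length constraints are unrestricted, and divisibility constraints may be added (Theorem 6.2).
- We extend the local-to-global method for addition and divisibility to the conditions that these equations and memberships impose on Euclid's algorithm (Proposition 5.6).
- We deduce from [8, 18] that three variables per equation already give undecidability (Proposition 6.3).

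**Organization.** Sect. 2 fixes definitions and Sect. 3 outlines the method. Sect. 4 treats words and Sect. 5 treats lengths. Sect. 6 gives the decision procedure, and Sect. 7 discusses related work. The proofs for Sects. 4 and 5 are in Appendices A and B.

## 2 Preliminaries

**Syntax.** Let $\Sigma$ be a finite alphabet. A *term* is a concatenation of letters and string variables. The variables range over $\Sigma^*$.

**Definition 1 ($\mathtt{STR}_k$ formulas).** A $\mathtt{STR}_k$ formula is built with $\wedge$ and $\vee$ from:

- word equations, each containing at most $k$ distinct variables;
- memberships of arbitrary terms in regular languages, and their negations;
- Presburger formulas over lengths and integer variables;
- atoms $a\mid b$ and $a\nmid b$, where $a,b$ are linear in lengths and integer variables.

**Words.** We use the theorem of Fine and Wilf [7]: a word with periods $p,q$ and length at least $p+q$ has period $\gcd(p,q)$. In particular, nonempty words $A,B$ commute if their powers share a prefix of length $|A|+|B|$. Commuting words are powers of a common word. Also, if $w$ has periods $p<p'\le|w|$, then its prefix of length $|w|-p$ has period $p'-p$.

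**Normal Form.** Fix a morphism $\mu:\Sigma^*\to T$ to a finite monoid that recognizes all regular languages of the input. Call $\mu(w)$ the *type* of $w$. Put $N=2\cdot|T|!$, so that $s^N$ is idempotent for every $s\in T$.

We eliminate Presburger quantifiers, express non-divisibility with fresh remainders, and split on signs and types. This turns a formula into an equisatisfiable finite disjunction of *normal forms*. A normal form is a conjunction of word equations, prescribed types for the string variables, linear equations, strict linear inequalities, and atoms $a\mid b$ with $a>0$.

**Semantics in Models of Arithmetic.** With words coded by numbers, a normal form $\varphi$ gives an arithmetic sentence $\mathrm{Sat}(\varphi)$. So $\varphi$ can have a solution in a model $\mathcal M$ of Peano arithmetic (PA).

In Sects. 3–5 we fix $\mathcal M$ and take words in $\mathcal M$. Ordinary numbers and words are called *standard*, and the others *infinite*. The sets $\mathbb N,\mathbb Z,\mathbb Q$ are always the standard ones. Inside $\mathcal M$ we use only elementary facts about words, numbers and fixed finite monoids, whose usual inductive proofs are proofs in PA. Inductions involving the notion "standard" are carried out externally, over standard objects.

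Let $\mathbb Z^{\mathcal M}$ be the ring of integers of $\mathcal M$, and let
$$\mathbb V=\{a/n: a\in\mathbb Z^{\mathcal M},\ n\in\mathbb N_{>0}\}.$$
Write $a\lesssim b$ if $|a|\le n|b|$ for some $n\in\mathbb N$. In that case, for $b\ne0$, $\mathrm{st}(a/b)$ denotes the real number infinitely close to $a/b$. An element $a\lesssim1$ of $\mathbb V$ lies in $\mathbb Q$. Division with remainder gives
$$\mathbb V=\mathbb Q+n\mathbb Z^{\mathcal M}\qquad(n\in\mathbb N_{>0}).\tag{1}$$
For a standard prime $\ell$, let $v_\ell$ be the $\ell$-adic valuation. The residues modulo standard powers of $\ell$ define a $\mathbb Q$-linear map $\mathrm{res}_\ell:\mathbb V\to\mathbb Q_\ell$.

**Problem Definition.**

> PROBLEM: $\mathtt{SAT\text{-}STR}[\mathtt{STR}_k]$.
> INPUT: An alphabet $\Sigma$ and a $\mathtt{STR}_k$ formula $\varphi$.
> QUESTION: Does $\varphi$ have a standard solution?

## 3 Overview and Illustration

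We turn any solution in $\mathcal M$ into a standard one. It follows that every unsatisfiable normal form has a refutation in PA, which a search will find. This section introduces the two notions that connect words with arithmetic.

### 3.1 Euclidean Triples

Let $L(p,q)=(p+q,q)$ and $R(p,q)=(p,p+q)$. Words over $\{L,R\}$ act by composition, rightmost letter first. They are exactly the nonnegative integer matrices of determinant 1. Every pair of positive integers is $\delta(d,d)$ for a unique such word $\delta$, where $d$ is its gcd. The *runs* of the pair are the maximal blocks of equal letters in $\delta$.

**Definition 2.** Let $u\ne v$ be standard words of equal length. A *$(u,v)$-triple* is a triple of words $(P,Q,\pi)$, with $P,Q$ nonempty, such that
$$PQ=\pi u,\qquad QP=\pi v.$$
Its *pair* is $(|P|,|Q|)$, its runs are those of its pair, and its *type* is $(\mu(P),\mu(Q),\mu(\pi))$.

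The maps $L,R$ act on triples, and in the same way on their types:
$$L(P,Q,\pi)=(QP,Q,Q\pi),\qquad R(P,Q,\pi)=(P,PQ,P\pi).$$
Let $X(u,v,\tau,n)$ be the set of pairs of standard $(u,v)$-triples of type $\tau$ with at least $n$ runs.

### 3.2 Specializations

**Definition 3.** A *specialization* is a $\mathbb Q$-linear map $h:\mathbb V\to\mathbb Q$ with $h(1)=1$. A *requirement* is a condition of one of four kinds.

- **(R1)** $h(a)\in\mathbb Z$, where $a\in\mathbb Z^{\mathcal M}$.
- **(R2)** $h(a)>0$, where $a>0$.
- **(R3)** $h(b)\in h(a)\mathbb Z$, where $a>0$ divides $b$ in $\mathbb Z^{\mathcal M}$.
- **(R4)** $h(p,q)\in X(u,v,\tau,n)$, where $n\in\mathbb N$ and $(p,q)$ is the pair of a $(u,v)$-triple in $\mathcal M$ of type $\tau$ with an infinite number of runs.

Here $h$ acts on pairs coordinatewise. A property holds for *almost every* $h$ if finitely many requirements imply it.

Sect. 4 shows that almost every $h$ maps the lengths of a solution in $\mathcal M$ to the lengths of a standard solution. Sect. 5 shows that finitely many requirements can always be met together.

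### 3.3 Illustrative Example

The first equation of $\varphi_c$ says that $(x\,bba,\ y\,abb,\ x\,bba\,y)$ is an $(abb,bba)$-triple. Its pair is $(p,q)=(|x|+3,|y|+3)$. The triple $(a,bb,\epsilon)$ has pair $(1,2)$, and no such triple has pair $(2,1)$. So a coprime pair with $p,q\ge3$ is realized exactly when the subtractive Euclidean algorithm passes through $(1,2)$.

The formula $\varphi_c$ needs triples for both $(p,q)$ and $(p+1,q)$. To separate the two computations, take $p=q+e$ with $e$ small. They continue from $(e,q)$ and $(e+1,q)$, and the residues of $q$ modulo $e$ and $e+1$ can be chosen independently. For $e=5$ and $q=17$ they reach $(5,2)$ and $(6,5)$, and then both reach $(1,2)$. Thus $\varphi_c$ has a solution with $|x|=19$, $|y|=14$ and $z=xaxb$.

The general construction also introduces fresh remainders such as $e$. It must in addition respect types and divisibilities, and handle pairs such as $(p,q)$ and $(2p,q)$ that cannot be separated.

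## 4 The Representation of Solutions

Fix a solution in $\mathcal M$ of a $\mathtt{STR}_2$ normal form. We write $x$ both for a variable and for its value.

### 4.1 Power Expressions

Let $\Gamma$ be a standard finite alphabet. Suppose that each letter has a positive *weight* in $\mathcal M$ and a type in $T$. The letters of $\Sigma$ have weight 1.

An *expression* is built from $\epsilon$ and letters by a standard number of products and powers $E^k$. Here $k\in\mathcal M$ and $E$ has nonempty value. Write $[E]$ for the value of $E$ and $\|E\|$ for its total weight. The *depth* of $E$ is the nesting depth of its powers. Values of expressions are called *simple*.

The *instance* $E^h$ is the standard word obtained by replacing the exponent in each subexpression $F^k$ by
$$k_h=h(k\|F\|)/h(\|F\|).$$
In an instance, a letter $r$ has weight $h(\|r\|)$.

**Lemma 4.1.**

(a) For almost every $h$, $E^h$ is defined and has weight $h(\|E\|)$ and the type of $[E]$.

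(b) If $[E]=w_1w_2$, then $E$ *splits*: there are expressions $E_1,E_2$ with values $w_1,w_2$ and no greater depth such that $E^h=E_1^hE_2^h$ for almost every $h$.

(c) If $[E]=[F]$, then $E^h=F^h$ for almost every $h$.

In particular, factors of simple words are simple, and so are words with a standard period.

### 4.2 Markers and Return Words

Delete the variables with empty value from the equations. Whenever nonempty proper prefixes of the two terms of an equation have values of equal length, split the equation there. Discard equations whose two terms are identical.

**Lemma 4.2.** Each remaining equation either has only simple variables, or has exactly two variables, neither of them simple. Regard equations of the second kind as edges between the non-simple variables. Each connected component has a non-simple word $\pi$, its *marker*, with the following properties.

(a) Each variable of the component factors as $x=c_x\hat x c'_x$, where $c_x,c'_x$ are standard and $\hat x$ begins and ends with $\pi$.

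(b) After this substitution and cancellation of identical constants, each equation of the component reads
$$\hat x_1g_1\hat x_2\cdots g_{k-1}\hat x_k=\hat y_1g'_1\hat y_2\cdots g'_{l-1}\hat y_l.\tag{2}$$
Here $x_1,y_1$ are distinct variables, and the *gaps* $g_i,g'_i$ are standard words, possibly empty.

Fix a component. Let $H$ be the monoid of words $w$ such that $w\pi$ begins with $\pi$. The occurrences of $\pi$ in $w\pi$ cut $w$ into *return words* [6]. Write $\mathrm{der}(w)$ for their sequence. Then $\mathrm{der}$ is a morphism on $H$. If $w,w'\in H$ and $w'\pi$ is a prefix of $w\pi$, then $\mathrm{der}(w')$ is a prefix of $\mathrm{der}(w)$.

We have $\hat x=\tilde x\pi$ with $\tilde x\in H$, and $\pi g\in H$ for every gap $g$. Call $g$ *overlapping* if $\pi g$ is not a single return word.

**Lemma 4.3.** One of the following holds.

- **(A)** No gap is overlapping.
- **(B)** There is exactly one overlapping gap $u$, and $\pi u=P^m$ for an infinite return word $P$.
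- **(C)** There is a $(u,v)$-triple $(P,Q,\pi)$ with an infinite number of runs. The words $P,Q$ are return words, and each overlapping gap is $u$ or $v$.

The words $P$ and $Q$ in (B) and (C) are shorter than $\pi$.

Let $\Gamma$ consist of the words $\pi g$ for non-overlapping gaps $g$, together with $P$ in case (B) and $P,Q$ in case (C). We regard these words as letters, weighted by their lengths and carrying their types.

**Lemma 4.4.** For each variable $x$ of the component, $\mathrm{der}(\tilde x)$ is a simple word over $\Gamma$.

### 4.3 Correctness

**Proposition 4.5.** For almost every $h$ there are standard words $x^h$ that solve all word equations and satisfy $|x^h|=h(|x|)$ and $\mu(x^h)=\mu(x)$.

## 5 Solving the Length Requirements

### 5.1 Types of Triples

Call a type $(a,b,c)$ *stable* if $s^Na=a$, $s^Nb=b$ and $s^Nc=c$ for all $s$ in the submonoid generated by $a,b$. The next lemma holds both for standard triples and in $\mathcal M$.

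**Lemma 5.1.** Fix $u,v$.

(a) A triple with $\max(|P|,|Q|)\ge|u|$ is the image of a triple under $L$ or $R$. Hence the pair of any triple has gcd less than $|u|$.

(b) There is a standard $n_0\ge2|u|$ such that all triples with at least $n_0$ runs have stable type.

(c) On stable types, $L$ and $R$ are permutations with $L^N=R^N=\mathrm{id}$. The permutation $\Delta=LR^{-1}L$ satisfies $\Delta L^kR=R^{-k-1}L$ for all $k$.

### 5.2 Euclidean Sets

For a nonsingular nonnegative integer matrix $\gamma$, put $\gamma^{-1}X=\{w\in\mathbb N_{>0}^2:\gamma w\in X\}$. The *Euclidean sets* are generated from the sets $X(u,v,\tau,n)$ by these preimages, by finite intersections, and by intersection with residue classes. Each comes with a defining formula, which we can also interpret in $\mathcal M$.

A *period* of $X$ is a standard $n\ge1$ with the following property. For all words $\delta$, all $A\in\{L,R\}$ and all positive pairs $w$, the truth of $\delta A^{kn}w\in X$ does not depend on $k\ge1$.

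We call $X$ *dense at* $\xi\in(\mathbb Z^{\mathcal M})^2$ if, for every standard word $\delta$ and standard $m\ge1$, some $w\in\mathbb N_{>0}^2$ satisfies
$$\delta w\in X,\qquad \delta w\equiv\xi\pmod m.$$

**Lemma 5.2.** Let $X$ be Euclidean.

(a) The gcd is bounded on $X$, and $X$ has a period. If its defining formula has a solution in $\mathcal M$, then $X\ne\emptyset$.

(b) Let $X$ have period $n$ and be dense at $\xi$. For nonnegative $\gamma\in\mathrm{GL}_2(\mathbb Z)$, the set $\gamma^{-1}X$ is dense at $\gamma^{-1}\xi$. For $A\in\{L,R\}$ and $k\in\mathbb Z^{\mathcal M}$, the set $(A^n)^{-1}X$ has period $n$ and is dense at $A^{kn}\xi$.

### 5.3 Reduction to Independent Pairs

Let $V$ be a $\mathbb Q$-space with ordered basis $1=b_0,b_1,\dots,b_n$. The *level* $\mathrm{lev}(a)$ of $a\ne0$ is the index of its last nonzero coordinate. That coordinate is its *leading coefficient*. Let $V_j$ be the span of $b_0,\dots,b_j$. When $V\subseteq\mathbb V$, put
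$$D(g)=V\cap g\mathbb V.$$
For $g\ne0$, every $a\in D(g)$ with $a\lesssim g$ lies in $\mathbb Qg$.

**Proposition 5.3.** Given finitely many requirements, there are

- a finite-dimensional $V\subseteq\mathbb V$ with an ordered basis as above,
- a finite set $\mathcal R$ of requirements (R1)–(R3) on elements of $V$, and
- finitely many pairs $(p_i,q_i)$ of elements of $V\cap\mathbb Z^{\mathcal M}$, each with a Euclidean set $X_i$ dense at $(p_i,q_i)$,

such that $\mathcal R$ and the conditions $h(p_i,q_i)\in X_i$ imply the given requirements. Moreover:

1. The $p_i$, the $q_i$ and the elements in the (R2) requirements of $\mathcal R$ have positive leading coefficients, and $0<\mathrm{lev}(q_i)<\mathrm{lev}(p_i)$.
2. $D(g)\cap V_{\mathrm{lev}(g)}=\mathbb Qg$ for all nonzero $g\in V$.
3. $\gcd(p_i,q_i)$ is standard, and $p_i\notin D(q_i)+V_{\mathrm{lev}(q_i)}$.
4. If $i\ne j$ and $\mathbb Qq_i=\mathbb Qq_j$, then $p_i\notin\mathbb Qp_j+D(q_i)$.

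### 5.4 From Local to Global Solutions

Closeness of linear maps is measured on a basis.

**Lemma 5.4.** Let $V\subseteq\mathbb V$ be finite-dimensional with $1\in V$. Let $F\subseteq V\setminus\{0\}$ be finite and $\ell$ a standard prime. There are linear maps $\theta:V\to\mathbb Q_\ell$ with $\theta(1)=1$, arbitrarily close to $\mathrm{res}_\ell$, that vanish nowhere on $F$ and satisfy
$$v_\ell(a)\le v_\ell(b)\ \Longrightarrow\ v_\ell(\theta a)\le v_\ell(\theta b)\qquad(a,b\in F).$$

The next lemma is a version of Lipshitz's construction [14]; see also [11].

**Lemma 5.5.** Let $W$ have a finite ordered basis starting with 1. Let $E\subseteq G\subseteq W$ be finite, with all vectors of $E$ of positive level. Suppose that subspaces $D'(e)$, for $e\in E$, satisfy
$$D'(e)\cap W_{\mathrm{lev}(e)}=\mathbb Qe,\qquad e'\in E\cap D'(e)\Rightarrow D'(e')\subseteq D'(e).\tag{3}$$
Then there is a finite set $S_0$ of primes with the following property. Take any finite set of primes $S\supseteq S_0$ and linear maps $h_\ell:W\to\mathbb Q_\ell$ with $h_\ell(1)=1$, for $\ell\in S$. There is a linear $h:W\to\mathbb Q$ with $h(1)=1$, arbitrarily close to all $h_\ell$, such that:

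(a) each nonzero $g\in G$ is mapped to a number with the sign of its leading coefficient;

(b) for $\ell\notin S$ we have $h(G)\subseteq\mathbb Z_\ell$, and $v_\ell(he)\le v_\ell(hg)$ whenever $e\in E$ and $g\in G\cap D'(e)$.

These results combine to give the main arithmetic statement.

**Proposition 5.6.** Any finite set of requirements is met by some specialization.

## 6 Decision Procedure for the $\mathtt{STR}_2$ Fragment

**Theorem 6.1.** If a $\mathtt{STR}_2$ normal form has a solution in some model of PA, then it has a standard solution.

*Proof.* Use the words $x^h$ of Proposition 4.5, and replace the value $a$ of each integer variable by $h(a)$. Linear equations survive because $h$ is linear and fixes 1. Integrality, inequalities and divisibilities are requirements. So almost every $h$ gives a standard solution, and such an $h$ exists by Proposition 5.6. ∎

The procedure computes the normal forms of its input. For each normal form $\varphi$ it interleaves two searches.

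1. It enumerates standard assignments and returns SAT if one solves $\varphi$.
2. It enumerates proofs in PA and returns UNSAT if one proves $\neg\mathrm{Sat}(\varphi)$.

The input is satisfiable exactly when some normal form receives SAT.

**Theorem 6.2.** $\mathtt{SAT\text{-}STR}[\mathtt{STR}_2]$ is decidable.

*Proof.* Both answers are correct, since the axioms of PA hold in $\mathbb N$. If $\varphi$ is satisfiable, the first search stops. Otherwise, by Theorem 6.1, $\neg\mathrm{Sat}(\varphi)$ holds in every model of PA. By the completeness theorem the second search stops. ∎

**Proposition 6.3.** $\mathtt{SAT\text{-}STR}[\mathtt{STR}_3]$ is undecidable, already over two letters.

*Proof.* Satisfiability of conjunctions of word equations and length equalities over two letters is undecidable [8, Theorem 5]; see also [18, Theorem 1]. Name the successive prefixes of each side by fresh variables, using equations $z_0=\epsilon$ and $z_{i+1}=z_is$ with $s$ a single symbol. Then equate the names of the two sides. Every resulting equation has at most three variables. ∎

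**Corollary 6.4.** Satisfiability stays decidable when a $\mathtt{STR}_2$ formula is conjoined with:

- straight-line definitions $z_1=s_1,\dots,z_n=s_n$, where the $z_i$ are distinct and occur in none of the other equations, and $s_i$ contains no $z_j$ with $j\ge i$;
- constraints on separate string variables whose sets of length vectors are effectively definable in existential Presburger arithmetic with divisibility.

The arithmetic part may relate the lengths of all variables.

*Proof.* Substitute the definitions into the memberships and length terms. Replace each constraint of the second kind by its arithmetic definition. The result is in $\mathtt{STR}_2$. ∎

## 7 Related Work and Conclusion

Le [10] extracts Presburger formulas from cyclic reduction trees. Lin and Majumdar [13] show that the lengths of solutions of $xaby=yabx$ are not Presburger-definable, and they treat flat reduction graphs using divisibility. These fragments allow many variables in one quadratic equation, so they are syntactically incomparable with $\mathtt{STR}_2$. Corollary 6.4 lets one combine $\mathtt{STR}_2$ with the flat equations of [13] on separate variables.

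The closest result is that of Day and Konefal [5], who use matrix reachability for quadratic equations in at most two unknowns (see also the account in [8]). Theorem 6.2 contains this case. It removes the bound on occurrences, and it allows arbitrarily many equations and unknowns, coupled through shared variables, memberships and lengths. Two-variable equations without length constraints were analysed by Ilie and Plandowski [9].

General undecidability is proved by Gambhir [8] and by Mansutti and Starchak [18], who also credit an announcement by Li. Existential Presburger arithmetic with divisibility is decidable [3, 14] and NEXP-complete [2]. Since $\mathtt{STR}_2$ contains it, our problem is NEXP-hard.

Several of our tools have earlier sources. Power expressions are a form of Lyndon's parametric words [16]. Triples generalize the standard pairs of Sturmian theory [15]. The matrix factorization behind Lemma 5.2 is Raney's [20]. Proof search justified through nonstandard models is also used in the draft of Jian and He [4] on the Skolem problem.

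**Conclusion.** For positive word equations with regular and length constraints, two variables per equation is the exact limit of decidability. Our argument gives neither a complexity bound nor a practical solver, and it does not cover negated word equations. These questions remain for future work.

## A Correctness of the Representation

### A.1 Proof of Lemma 4.1

(a) We use induction on $E$. For a power $F^k$, the number $\|F\|$ divides $k\|F\|$. So for almost every $h$, $k_h$ is a natural number, positive exactly when $k$ is. This gives the claim on weights. For fixed $F$, the map $k\mapsto k_h$ is additive and fixes standard numbers. Writing $k=j+Nk'$ with $0\le j<N$ gives $k_h=j+Nk'_h$. Hence $s^{k_h}=s^k$ for all $s\in T$ and almost every $h$.

(b) We use induction on $E$ again. Only the case $E=F^k$ with $w_2\ne\epsilon$ needs an argument. Split $F$ into $F_1,F_2$ so that $w_1=[F]^j[F_1]$ with $j<k$. Take $E_1=F^jF_1$ and $E_2=F_2F^{k-j-1}$, and use additivity.

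(c) All statements about instances are meant for almost every $h$. Since weights are positive, a prefix of a given word is determined by its weight.

Call $A$ a *root* of $E$ if $[A]\neq\epsilon$, $[E]$ is a prefix of a power of $[A]$, and $E^h$ is a prefix of a power of $A^h$. Suppose that such an $E$ splits into $E_1,E_2$. Then $A$ is a root of $E_1$. Split $A$ into $A_1,A_2$ with $[E_1]=[A]^j[A_1]$. Comparing weights gives $E_1^h=(A^jA_1)^h$, so $A_2A_1$ is a root of $E_2$.

We now use lexicographic induction on the maximum and the sum of the depths of $E$ and $F$. Write both as products of letters and powers, and split at all boundaries of either product. It suffices to compare corresponding nonempty pieces $E',F'$, which have equal values. The piece $E'$ is no deeper than $E$, and it is a letter or has a root of depth less than that of $E$. The same holds for $F'$ and $F$. If both are letters, we are done.

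Suppose that they have roots $A,B$ and length at least $|[A]|+|[B]|$. Then $[AB]=[BA]$, and by induction $A^hB^h=B^hA^h$. So $E'^h$ and $F'^h$ are prefixes of powers of one word. They have equal weights and hence coincide.

Otherwise one piece, say $E'$, has a root $A$ with $|[E']|\le2|[A]|$. Splitting $AA$ gives an expression $E''$ with value $[E']$ and depth at most that of $A$. By weights, $E''^h=E'^h$. Induction applies to $E'',F'$. ∎

### A.2 Proof of Lemma 4.2

Suppose an equation contains a non-simple variable. Then both sides contain one, as factors of simple words are simple. Write it as $\alpha xU=\beta yV$, where $x,y$ are the first non-simple variables of the two sides.

Assume that $x$ and $y$ are the same variable. If $|\alpha|\ne|\beta|$, then $x$ is a prefix of $wx$ for a nonempty simple $w$. So $x$ is a prefix of a power of $w$, and is simple. If $|\alpha|=|\beta|$, the equation would have been split or discarded. Thus $x,y$ are distinct. They are the only variables of the equation, so $\alpha,\beta$ are constant words. Symmetrically, the last variables of the two sides are distinct.

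Let $z$ be a shortest variable of a component. For standard $K$, let $z_K$ be $z$ with $K$ letters removed from each end. We claim that for large $K$, $z_K$ occurs in each variable of the component at a standard distance from its left end.

This holds for $z$. Across an edge $\alpha xU=\beta yV$, the starting positions of $x$ and $y$ differ by a standard number, and $|y|\ge|z|$. So such an occurrence in $x$ lies inside $y$ after a further standard amount of trimming. The claim follows by induction on the distance from $z$. The same argument applies at the right end.

Take $\pi=z_K$ for a common large $K$. It is not simple, so it has no standard period. Hence two distinct occurrences of $\pi$ in a word cannot start at a standard distance from each other. In particular, the left occurrence in a variable does not start after the right one, which gives (a). After substitution, the initial constants on the two sides of an equation have equal length, for the same reason. They are therefore equal, and so are the final constants. This gives (b). ∎

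### A.3 Proof of Lemma 4.3

Let $d$ be the least period of $\pi$, and $P$ its prefix of length $d$. As $\pi$ is not simple, neither is $P$. Thus $d$ is infinite, and:

$(*)$ For standard $c$, no prefix of $\pi$ of length at least $d-c$ has a standard period.

Let $g$ be overlapping and put $n=|\pi|+|g|$. Let $\pi$ occur in $\pi g\pi$ at offset $i$, with $0<i<n$. If $i\ge|\pi|$, then $n-i$ is a standard period of $\pi$, which is impossible. So $i<|\pi|$, and symmetrically $n-i<|\pi|$. Both are periods of $\pi$, and $\pi g$ is the product of the prefixes of $\pi$ of lengths $i$ and $n-i$.

Put $p=\min(i,n-i)$, so that $d\le p\le n/2$. We claim that $d\mid p$. If $p+d\le|\pi|$, this follows from Fine and Wilf. Otherwise $p-d<|g|$. If $p>d$, the prefix of length $|\pi|-d\ge d-|g|$ would have the standard period $p-d$, against $(*)$.

If $p\ge2d$, then $(n-p)+d\le|\pi|$, so also $d\mid n-p$, and $\pi g$ is a power of $P$. If $p=d$, then $i\in\{d,n-d\}$. In either case $n-d$ is a period of $\pi$ and $\pi g\in\{PQ,QP\}$, where $Q$ is the prefix of length $n-d$.

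All overlapping gaps have equal length. Indeed, suppose $g'$ is overlapping and $|g'|>|g|$. Then $\pi$ has the periods $n-d$ and $n-d+|g'|-|g|$. Its prefix of length $d-|g|$ thus has a standard period, against $(*)$. So $Q$ does not depend on $g$.

If $PQ=QP$, there is only one overlapping gap. By minimality of $d$, the word $P$ is primitive and is a return word. This is case (B).

Suppose that $PQ\ne QP$. Then $p=d$ for every internal occurrence. The offset $d$ gives $\pi g=PQ$, and the offset $n-d$ gives $\pi g=QP$. So exactly one occurrence is internal, and $P,Q$ are return words. Since $d$ and $n-d$ are periods, both $PQ$ and $QP$ begin with $\pi$. Hence $(P,Q,\pi)$ is a $(u,v)$-triple with $|u|=|g|$.

If its number of runs were standard, Lemma 5.1(a) would produce it from a standard triple by a standard number of maps $L^k$ and $R^k$. These maps preserve simplicity, whereas $\pi$ is not simple. This is case (C). ∎

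### A.4 Proof of Lemma 4.4

By Lemma 4.3, each $\mathrm{der}(\pi g)$ is the value of an expression $J_g$ over $\Gamma$. This expression is a letter, $P^m$, $PQ$ or $QP$.

For the shortest variable $z$ we have $\tilde z=\epsilon$. Suppose the claim holds for $y$, and consider an equation (2) joining $y$ to $x$. One side begins with $\hat x$ and the other with $\hat y$.

If the latter side contains $\hat x$, let $w$ be its part before the first $\hat x$. Then $w$ is a nonempty product of words $\tilde y$ and $\pi g$. The word $\hat x$ is a prefix of $w\hat x$, and so of $w^k\pi$ for some $k\in\mathcal M$. If that side contains no $\hat x$, it equals $w\pi$ for a product $w$ of words $\tilde y$ and $\pi g$, and $\hat x$ is a prefix of it.

In both cases $\mathrm{der}(\tilde x)$ is a prefix of a power of the simple word $\mathrm{der}(w)$. Induction on the distance from $z$ finishes the proof. ∎

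### A.5 Proof of Proposition 4.5

For each simple variable, choose an expression over $\Sigma$ and take its instance. Lemma 4.1 gives its length and type, and all equations between simple variables.

The sequence of sets $\mu(\Sigma^n)$ is ultimately periodic. So for an infinite word $w$ and almost every $h$, some standard word has length $h(|w|)$ and type $\mu(w)$. Call any such word a *copy* of $w$.

Fix a component. We choose a copy $\pi^h$ of $\pi$, and a copy $\theta(r)$ of each $r\in\Gamma$.

- In case (A), choose any copy $\pi^h$.
- In case (B), write $P=\pi_0u$, so that $\pi=P^{m-1}\pi_0$. Choose a copy $\pi_0^h$ of $\pi_0$. Put $\theta(P)=\pi_0^hu$ and $\pi^h=\theta(P)^{m_h-1}\pi_0^h$. This is a copy of $\pi$ by Lemma 4.1(a).
- In case (C), a requirement (R4) supplies a standard $(u,v)$-triple $(\theta(P),\theta(Q),\pi^h)$ of copies.

For non-overlapping $g$, put $\theta(\pi g)=\pi^hg$. Extend $\theta$ to a morphism on $\Gamma^*$. In all cases, $\theta(J_g^h)=\pi^hg$ for every gap $g$.

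Let $E_x$ be an expression for $\mathrm{der}(\tilde x)$, and put
$$x^h=c_x\,\theta(E_x^h)\,\pi^h\,c'_x.$$
Its length and type are right by Lemma 4.1(a). Cancelling the final $\pi$ in (2) and applying $\mathrm{der}$ shows that
$$E_{x_1}J_{g_1}E_{x_2}\cdots E_{x_k}\quad\text{and}\quad E_{y_1}J_{g'_1}E_{y_2}\cdots E_{y_l}$$
have the same value. Their instances agree by Lemma 4.1(c). Applying $\theta$ and appending $\pi^h$ gives (2) for the new words. The original equations follow by concatenation. ∎

## B Correctness of the Length Construction

### B.1 Proof of Lemma 5.1

(a) Say $|P|\le|Q|$ and $|Q|\ge|u|$. Then $|\pi|\ge|P|$, so $P$ is a prefix of $\pi$, and hence of $Q$. Also $P\ne Q$, since $u\ne v$. Write $Q=PQ_1$ and $\pi=P\pi_1$. Then $(P,Q_1,\pi_1)$ is a triple, and $R$ maps it to the given one. Repeating this preserves the gcd and ends with both lengths below $|u|$.

(b) Stability is clearly preserved by $L$ and $R$. We use the following consequence of Green's lemma for finite monoids [19]. If $sc=ct$ generates the same two-sided ideal as $c$, then left multiplication by $s$ permutes the $\mathcal H$-class of $c$.

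Take $n_0=2|u|+2|T|+2$. By (a), a triple with at least $n_0$ runs arises through a sequence of moves containing more than $|T|$ disjoint factors $RL$ or $LR$. Along this sequence, the ideal generated by the type of the third word can only shrink. So one of these factors leaves it unchanged. By symmetry, that step is
$$(A,B,\pi_0)\longmapsto(BA,\ BAB,\ BAB\pi_0).$$
Both $A\pi_0$ and $B\pi_0$ begin with $\pi_0$, and both are factors of $BAB\pi_0$. Hence $\mu(A)$ and $\mu(B)$ permute the $\mathcal H$-class of $\mu(\pi_0)$. So $s^N\mu(\pi_0)=\mu(\pi_0)$ for every $s$ in the monoid they generate. All three words of the new triple begin with $\pi_0$. Its type is therefore stable, and so are all later types.

(c) On stable types, $L^N(a,b,c)=(b^Na,b,b^Nc)=(a,b,c)$, and similarly for $R$. The monoid generated by $a,b$ acts by permutations on the set of its left multiples of $a,b,c$. Write $s^{-1}$ for the inverse permutation. A direct calculation shows that $LR^{-1}L$ and $R^{-1}LR^{-1}$ both send $(a,b,c)$ to
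$$(a^{-1}b\cdot a,\ \ a^{-1}b^{-1}\cdot b,\ \ a^{-2}\cdot c).$$
Thus $\Delta L=R^{-1}\Delta$ and $\Delta R=R^{-1}L$, which give the identity. ∎

### B.2 Proof of Lemma 5.2

(a) The bound on gcds follows from Lemma 5.1(a) and passes to preimages. We place $X$ in a finite family of sets closed under $L^{-1}$ and $R^{-1}$.

Let $Z_\tau$ be the set of pairs of triples of type $\tau$. By Lemma 5.1(a), $L^{-1}Z_\tau$ is the union of the $Z_{\tau'}$ with $L\tau'=\tau$ and a subset of $\{p+q<|u|\}$. The same holds for $R$. So unions of sets $Z_\tau$ and subsets of $\{p+q<|u|\}$ form a suitable family. A lower bound on the number of runs is a finite-state property of the word $\delta$, and residue classes are permuted. Intersections are handled by intersecting members of the families.

For preimages we follow Raney. Subtracting one row from the other as long as possible factors a nonsingular nonnegative matrix as $\delta\gamma_2$, where neither row of $\gamma_2$ dominates the other. There are finitely many such $\gamma_2$ of given absolute determinant. Indeed, rows $(a,b),(c,d)$ with $a>c$ and $b<d$ give $ad-bc\ge a+d-1$.

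Now take all sets $\gamma_1^{-1}X'$, where $X'$ is in the family of $X$, and $\gamma_1$ is $\gamma$ or one of these matrices with the same absolute determinant. For $A\in\{L,R\}$, write $\gamma_1A=\delta\gamma_2$. Then $A^{-1}\gamma_1^{-1}X'=\gamma_2^{-1}\delta^{-1}X'$, so this family is closed.

A common idempotent power of the two maps on the finite family gives a period. The finitely many closure identities were derived by elementary arguments and hold in $\mathcal M$ too. Suppose $\delta(d,d)$ satisfies the formula of $X$ in $\mathcal M$. Then $d$ is standard. Induction along $\delta$ in $\mathcal M$ puts $(d,d)$ in a member of the family reachable from $X$. Membership of this standard pair is a finite computation, so it also holds in $\mathbb N$. A standard path $\delta'$ to that member gives $\delta'(d,d)\in X$.

(b) The matrix $\gamma\delta$ is a word over $\{L,R\}$, possibly multiplied on the right by the swap of coordinates. This gives the first claim. For the second, choose a standard $k'\ge1$ with $k'\equiv-k\pmod m$. Apply density to $A^{k'n}\delta$ and use the period. ∎

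### B.3 Proof of Proposition 5.3

Let $V$ be spanned by 1 and the numbers in the requirements. We refer to a requirement (R4) by its pair. Both entries of such a pair are infinite. Swapping $P,Q$ and $u,v$ lets us assume $p>q$ whenever convenient.

**Replacement rules.** Write $p=kq+r$ with $0<r<q$. The requirement on $(p,q)$ follows from a requirement on any one of the pairs below. In each case we add requirements (R1)–(R3) on linear combinations of the entries of the two pairs.

- *Division:* $(r,q)$.
- *Shift:* $(p',q)$, where $p'>q$ and $Nq\mid p-p'$.
- *Flip:* $(q,p')$, where $p'>q$ and $Nq\mid p+p'$.

To see this, write the triple as $L^kRt_0$, where $t_0$ has pair $(r,q-r)$ and stable type. The three new pairs belong to the triples $Rt_0$, $L^{k'}Rt_0$ and $R^{k''}Lt_0$, where $k'\equiv k$ and $k''\equiv-k-1$ modulo $N$. By Lemma 5.1(c), their types are $L^{-k}\tau$, $\tau$ and $\Delta\tau$.

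Require the corresponding type and at least $n+n_0+2$ runs. Also require $h$ to preserve integrality and the stated inequalities and divisibilities. For division, require it to preserve $k\ge1$ and $k\bmod N$. The standard triple for the new pair then descends to a stable $t_0$ in the same way. Reversing the calculation gives a triple of type $\tau$ with pair $h(p,q)$ and at least $n$ runs.

**Two kinds of pairs.** Apply division as long as the remainder lies in $V$. Each infinite quotient strictly lowers the order of magnitude with respect to $\lesssim$, and $V$ has finitely many such orders. So after finitely many steps we can stop at a pair of one of two kinds.

- *Kind I:* all quotients at a standard number of further steps are standard. Then $\mathrm{st}(p/q)$ is irrational. Every nonzero $a\in\mathbb Qp+\mathbb Qq$ satisfies $q\lesssim a\lesssim q$.
- *Kind II:* the remainder is not in $V$. Then $p/q$ is infinite, and
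$$p\notin D(q)+\{a\in V:a\lesssim q\}.\tag{4}$$
Otherwise, by (1), some integer $p-kq\lesssim q$ would lie in $V$. It would differ from the remainder by a standard multiple of $q$.

Call two pairs $(p,q)$ and $(\bar p,\bar q)$ of kind II *tied* if $\mathbb Qq=\mathbb Q\bar q$ and $\bar p\in\mathbb Qp+D(q)$. By (4), this is an equivalence relation. Choose a representative $(p,q)$ of each class. By (1), any other member satisfies
$$\bar p\equiv\lambda p+\kappa\bar q\pmod{N\bar q},\qquad \lambda,\kappa\in\mathbb Q,\quad\lambda\ne0.$$
Apply a shift if $\lambda>0$ and a flip if $\lambda<0$. Now tied pairs span the same plane, and (4) still holds.

Group all pairs by the planes they span. Let $w_1,\dots,w_s$ span a plane $\Pi$. Let $K_j$ be the open cone of real-valued linear functionals on $\Pi$ that are positive on both entries of $w_j$.

We may assume that $K_j\subseteq K_1$ for all $j$. For kind II, the smaller entries are positively proportional and the cones lie on the same side of a common boundary ray, so they are nested. For kind I, further divisions of $w_j$ shrink $K_j$ towards the ray of $a\mapsto\mathrm{st}(a/q)$. That ray lies in the open cone $K_1$.

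Let $\mathcal R$ contain all requirements (R1)–(R3) collected so far, together with positivity of the entries of all pairs.

**The basis.** Start with $U=V$. If $U\ne\mathbb Q$, choose a positive $t\in U$ with $a\lesssim t$ for all $a\in U$. The kernel $U_0$ of $a\mapsto\mathrm{st}(a/t)$ contains 1. Approximate this map by a nonzero functional $\psi:U\to\mathbb Q$ that vanishes on $U_0$ and is positive on the (R2) elements of $U\setminus U_0$. Choose the last basis vector of $U$ with $\psi>0$, and continue with $\ker\psi$.

All (R2) elements get positive leading coefficients. Moreover, $\mathrm{lev}(a)\le\mathrm{lev}(b)$ implies $a\lesssim b$, which proves item 2.

We use the following observation here and in B.6.

$(\dagger)$ Suppose finitely many vectors with positive leading coefficients generate a lattice of rank two. Then the lattice has a basis of two vectors with different levels and positive leading coefficients, in which the given vectors have nonnegative coordinates.

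Indeed, take a generator of the sublattice of lower level, complete it to a basis, and fix the signs. Then subtract a large multiple of the lower vector from the higher one.

For each plane, apply $(\dagger)$ to the lattice $\Lambda$ generated by the entries of $w_1,\dots,w_s$. Call the basis $(p,q)$, with $q$ the lower vector. Then $w_j=\alpha_j(p,q)$ for nonnegative integer matrices $\alpha_j$. If $Z_j$ is the set required for $w_j$, put
$$X=\bigcap_j\alpha_j^{-1}Z_j.$$
These are the pairs $(p_i,q_i)$ and the sets $X_i$. No plane contains 1, so item 1 holds.

The gcd of $p,q$ divides that of $w_1$ and is therefore standard. For kind II, the rest of item 3 follows from (4). For kind I, suppose $p=d+a$ with $d\in D(q)$ and $a\in V_{\mathrm{lev}(q)}$. Then $d\lesssim q$, so $d\in\mathbb Qq$, contradicting $\mathrm{lev}(p)>\mathrm{lev}(q)$.

Suppose item 4 fails, say $p_i-\lambda p_j\in D(q_i)$. By item 3, $\lambda\ne0$. If both planes are of kind I, this difference lies in $\mathbb Qq_i$ and the planes coincide. If both are of kind II, their pairs are tied and the planes again coincide. The mixed case contradicts (4).

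**Density.** Fix a plane, a word $\delta$ and a modulus $m$. Identify a functional on $\Pi$ with its value on $w_1$, so that $K_1$ is the open positive quadrant. Write $w_j=\gamma_jw_1$ with $\gamma_j\in\mathrm{GL}_2(\mathbb Q)$. The functionals that send $(p,q)$ into $\delta(\mathbb R_{>0}^2)$ form an open cone $C\subseteq\bigcap_jK_j$.

Choose a word $\beta$ with $\beta K_1\subseteq C$, for example a long prefix of the $L,R$-expansion of an irrational ray in $C$. All positive powers of $\beta$ have the same property. Passing to a power, we may assume that every $\beta_j=\gamma_j\beta\gamma_j^{-1}$ is integral.

Since $\beta K_j\subseteq C\subseteq K_j$, the matrix $\beta_j$ is nonnegative. It has determinant 1, so it is a word over $\{L,R\}$. After a further power, every $\beta_j$ is the identity both on stable types and modulo $m$.

Applying $\beta_j$ to the triple of $w_j$ shows that $\beta_jw_j$ satisfies the formula of $Z_j$ in $\mathcal M$. The linear map $\eta:\Pi\to\mathbb V$ with $\eta(w_1)=\beta w_1$ sends each $w_j$ to $\beta_jw_j$. Hence $\eta(a)-a\in m\mathbb Z^{\mathcal M}$ for all $a\in\Lambda$.

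Thus $\eta(p,q)$ satisfies the formula of $X$ and is congruent to $(p,q)$ modulo $m$. Since $\beta K_1\subseteq C$, the integer pair $\delta^{-1}\eta(p,q)$ is the image of $w_1$ under a nonsingular nonnegative rational matrix, and so it is positive. Lemma 5.2(a) now gives a standard positive $w$ with $\delta w\in X$ and $\delta w\equiv(p,q)\pmod m$. ∎

### B.4 Proof of Lemma 5.4

We first prove nonvanishing and the valuation property for any finite-dimensional $U\subseteq\mathbb V$, by induction on its dimension. For $U\ne0$, take a basis in $\mathbb Z^{\mathcal M}$ and let $\kappa$ be the least valuation of its members. Put $\theta_0(a)=\mathrm{res}_\ell(a/\ell^\kappa)$. This linear map is nonzero.

Outside its kernel, $v_\ell(\theta_0a)=v_\ell(a)-\kappa$. For nonzero $a$ in its kernel, $v_\ell(a)-\kappa$ is infinite. Take $\theta_1$ on the kernel by induction, and extend it linearly. Then $\theta_0+\ell^K\theta_1$ works for all large $K\in\mathbb N$.

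For $U=V$, include 1 in the basis, so that $\theta_0=\mathrm{res}_\ell$. Choose the extension with $\theta_1(1)=0$. ∎

### B.5 Proof of Lemma 5.5

Call a vector *monic* if its leading coefficient is 1. Let $F$ contain 1 and the monic multiples of the nonzero vectors of $G$. Close $F$ under adding the monic multiple of $f-f'$ for distinct $f,f'\in F$ of equal level. This operation lowers the level, so $F$ stays finite.

Let $f\in F$ have positive level. Put $D'(f)=D'(e)$ if $f$ is proportional to some $e\in E$, which is well defined by (3). Otherwise put $D'(f)=\mathbb Qf$.

Let $S_0$ contain all primes up to $|F|$. Let it also contain the primes in the numerators and denominators of nonzero coordinates of vectors in $G$, $F$ and $F-F$.

We choose the values $h(b_j)\in\mathbb Z[1/S]$ successively. We take each so large that $h(f)>0$ for all $f\in F$ of level $j$, which gives (a). We maintain the following invariant.

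> If $\ell\notin S$ divides $h(f)$ for some $f\in F\cap W_j$, then $\ell$ has a *parent* $e\in F\cap W_j$ and an exponent $a>0$ such that, for all $f\in F\cap W_j$, $v_\ell(hf)=a$ if $f\in D'(e)$ and $v_\ell(hf)=0$ otherwise.

At step $j$, consider one of the finitely many primes $\ell$ that already have a parent $e$. If no vector of $F$ of level $j$ lies in $D'(e)$, choose $h(b_j)$ modulo $\ell$ so that all their values are units. This is possible since $\ell>|F|$.

Otherwise pick such a vector $f_0\in D'(e)$, and require $v_\ell(hf_0)\ge a$. For any other $f\in F$ of level $j$, the difference $f-f_0$ is an $\ell$-unit times some $f''\in F$ of lower level. Here $f''\in D'(e)$ exactly when $f\in D'(e)$. So $h(f)$ is a unit if $f\notin D'(e)$, and has valuation at least $a$ otherwise. As $\ell>|F|$, we can choose the next $\ell$-adic digit of $h(b_j)$ to make all the latter valuations, including that of $h(f_0)$, exactly $a$.

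By the Chinese remainder theorem, arbitrarily large values of $h(b_j)$ meet these conditions and approximate $h_\ell(b_j)$ for all $\ell\in S$.

A new prime divides $h(f)$ for only one $f\in F$ of level $j$. Otherwise it would divide the value of a difference, which has lower level. Take this $f$ as its parent. The first part of (3) gives the invariant.

Finally, let $e\in E$ and $0\ne g\in G\cap D'(e)$, and let $\ell\notin S$ divide $h(e)$. Its parent $e_0$ satisfies $e\in D'(e_0)$, so $e_0$ is proportional to a member of $E$. By (3), $g\in D'(e_0)$. Hence $v_\ell(hg)=v_\ell(he)$, which proves (b). ∎

### B.6 Proof of Proposition 5.6

Apply Proposition 5.3. A requirement (R3) with standard divisor $a$ is the requirement (R1) for $b/a$. So we may assume that all divisors have positive level. Let $E_0$ consist of these divisors and the $q_i$.

**Step 1: fresh remainders.** Let $\mathcal Q$ contain one $q_i$ from each of the lines $\mathbb Qq_i$. For $q\in\mathcal Q$, let $J_q$ be the set of levels $j>\mathrm{lev}(q)$ at which $D(q)$ has no vector.

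Extend $V$ to a space $W$ by formal basis vectors $\rho_{q,j}$, for $q\in\mathcal Q$ and $j\in J_q$. Insert $\rho_{q,j}$ in the order between $b_{\mathrm{lev}(q)-1}$ and $b_{\mathrm{lev}(q)}$. The old basis vectors keep their names. Let $\sigma:W\to V$ fix $V$ and send $\rho_{q,j}$ to $b_j$. For $g\in E_0$, put
$$D'(g)=D(g)+\mathrm{span}\{b_j-\rho_{q,j}:q\in\mathcal Q\cap D(g),\ j\in J_q\}.$$
Then $D'(g)\cap V=D(g)$. Transitivity of divisibility gives the second part of (3) on $E_0$.

For the first part, take a vector of $D'(g)$ of level at most that of $g$. If $q\in\mathcal Q\cap D(g)$ is not proportional to $g$, item 2 places every $\rho_{q,j}$ above $g$. So the vector has the form $d+\sum_ja_j(b_j-\rho_{q,j})$, with $d\in D(g)$ and $q$ proportional to $g$. The largest $j$ with $a_j\ne0$ would be the level of $d$ in $V$, against $j\in J_q$. So all $a_j$ vanish, and item 2 gives $d\in\mathbb Qg$.

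**Step 2: new pairs.** Fix $i$ and drop it from the notation. Let $N_0$ be a period of $X$. Write $J$ and $\rho_j$ for the data of the line $\mathbb Qq$. Decompose
$$p=\sum_{j\in J}a_jb_j+d+s,\qquad d\in D(q),\quad s\in V_{\mathrm{lev}(q)}.$$
By item 3, some $a_j$ is nonzero. By (1), we can move a rational multiple of $q$ from $d$ to $s$ so that $d\in N_0q\,\mathbb Z^{\mathcal M}$. Moving a further standard multiple of $N_0q$, we give $s$ the level of $q$ and a positive leading coefficient. Put
$$r=\sum_{j\in J}a_j\rho_j+s.$$
Then $p-r\in D'(q)$ and $\sigma(r)=p-d$.

By $(\dagger)$, $(r,q)=\gamma(e,f)$ for a nonnegative $\gamma\in\mathrm{GL}_2(\mathbb Z)$. Here $e,f$ have positive leading coefficients and $e$ has the lower level. Since $r$ and $q$ have equal levels, $e=\lambda r+\lambda'q$ with $\lambda\ne0$. So $e$ has a nonzero $\rho_j$-coordinate.

By Lemma 5.2(b), the Euclidean set
$$Y=\{w:L^{N_0}\gamma w\in X\}$$
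is dense at $\sigma(e,f)$. This pair has the same standard gcd as $(p,q)$. Let $N_1$ be a period of $Y$.

We need two independence facts. First, $e\notin D'(g)$ for $g\in E_0$. If $q\notin D(g)$, this follows from the nonzero $\rho_j$-coordinate. If $q\in D(g)$ and $e\in D'(g)$, then $r\in D'(g)$, and hence $p\in D'(g)\cap V=D(g)$. Bézout's identity then puts the standard number $\gcd(p,q)$ in $D(g)$, against item 2.

Second, the vectors $e_i$ are pairwise non-proportional. If $e_i$ and $e_{i'}$ were proportional with $i\ne i'$, their fresh coordinates would force $\mathbb Qq_i=\mathbb Qq_{i'}$. Reduction modulo $D'(q_i)$ would then give $p_i\in\mathbb Qp_{i'}+D(q_i)$, against item 4.

Put $E=E_0\cup\{e_i\}_i$. Let $G_0$ consist of $E$, the elements occurring in $\mathcal R$, and all $p_i-r_i$ and $f_i$.

**Step 3: local solutions.** Call a prime $\ell$ *good* for a functional $\eta:W\to\mathbb Q$ if $\eta(G_0)\subseteq\mathbb Z_\ell$ and $\eta(E)\subseteq\mathbb Z_\ell^\times$. If $\eta$ vanishes nowhere on $E$, all but finitely many primes are good. Fix such a functional $\eta_0$ with $\eta_0(1)=1$.

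Let the finite set $S_1$ contain the primes that are not good for $\eta_0$. Let it also contain, for every $i$, the primes dividing $N_0N_1$ or the gcd of some point of $Y$.

For each $i$, choose $j,j'\in\mathbb N$ such that
$$f'=f+jN_1e,\qquad e'=e+j'N_1f'$$
have nonzero images under $\mathrm{res}_\ell\circ\sigma$ for all $\ell\in S_1$. This is possible because $\sigma(e,f)$ has standard gcd, so each prime excludes at most one $j$, and then at most one $j'$. Fix a standard $m$ with
$$v_\ell(m)>v_\ell(N_1)+v_\ell(\sigma e')+v_\ell(\sigma f')\qquad\text{for all }i\text{ and all }\ell\in S_1.$$

For $\ell\in S_1$, apply Lemma 5.4 to the nonzero elements among those occurring in $\mathcal R$ and all $N_0q$, $d$ and $\sigma e$. Compose the result with $\sigma$ to get $h_\ell:W\to\mathbb Q_\ell$. Take it close enough to $\mathrm{res}_\ell\circ\sigma$ that it is integral on the (R1) elements and agrees with $\mathrm{res}_\ell\circ\sigma$ modulo $m$ on all $e',f'$.

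**Step 4: constants.** Treat the indices $i$ in turn. Three applications of Lemma 5.2(b) show that $\{w:R^{N_1}L^{N_1}R^{N_1}w\in Y\}$ is dense at $\sigma(e',f')$. So there is a standard positive pair with
$$R^{N_1}L^{N_1}R^{N_1}(y,c_0)\in Y,\qquad(y,c_0)\equiv\sigma(e',f')\pmod m.\tag{5}$$
Using $\delta=L^t$ in the definition of density, we can take $y$ so large that $e-y$ is proportional to no vector of $E$. Then some functional $\eta_i$ with $\eta_i(1)=1$ and $\eta_i(e)=y$ vanishes nowhere on $E$.

Choose $c=c_0+k_3N_1y$, with $k_3\ge1$, such that:

- (i) $v_\ell(c-h_\ell f')\ge\max\{v_\ell(m),v_\ell(N_1h_\ell e)\}$ for all $\ell\in S_1$;
- (ii) each prime factor of $c$ outside $S_1$ is good for $\eta_i$ and divides none of the constants $c$ chosen for earlier indices;
- (iii) $D'(e):=\mathbb Qe+\mathbb Q(f-c)$ contains no vector of $E$ other than $e$.

Condition (i) is a solvable congruence for $k_3$, because $v_\ell(c_0-h_\ell f')\ge v_\ell(m)>v_\ell(N_1y)$. Condition (ii) forbids finitely many primes outside $S_1$, and none of them divides both $c_0$ and $N_1y$. The vectors $1,e,f$ are independent, and no other vector of $E$ is proportional to $e$, so (iii) excludes only finitely many $c$. The Chinese remainder theorem therefore supplies $k_3$.

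By (iii) and the independence facts of Step 2, condition (3) now holds on all of $E$.

**Step 5: the global solution.** Apply Lemma 5.5 with $G=G_0\cup\{f_i-c_i,\ e_i-y_i\}_i$. Let $S$ consist of $S_0$, $S_1$ and the prime factors of all $c_i$. For $\ell\in S\setminus S_1$, take $h_\ell=\eta_i$ if $\ell\mid c_i$, and $h_\ell=\eta_0$ if $\ell$ divides no $c_i$.

We claim that, for a sufficiently close $h$, the following numbers are integers: the values $h(a)$ from (R1), the quotients $h(b)/h(a)$ from (R3), and, for each $i$,
$$k_0=\frac{h(p-r)}{N_0\,h(q)},\qquad k_1=\frac{h(f)-c}{N_1\,h(e)},\qquad k_2=\frac{h(e)-y}{N_1c}.$$

For $\ell\notin S$, they are $\ell$-integral by Lemma 5.5(b). For $\ell\in S$, their denominators are nonzero under $h_\ell$. So it suffices to check integrality with $h_\ell$ in place of $h$.

Let $\ell\in S\setminus S_1$. All numerators are integral and all denominators are units, except for the denominator of $k_2$ when $\ell\mid c$. In that case its numerator is zero.

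Let $\ell\in S_1$. The choice of $h_\ell$ covers (R1) and (R3). It also covers $k_0$, since $\sigma(p-r)=d$ is a multiple of $N_0q$. For $k_1$ and $k_2$, we have
$$h_\ell f-c=(h_\ell f'-c)-jN_1h_\ell e,\qquad h_\ell e-y=(h_\ell e'-y)-j'N_1h_\ell f'.$$
The first is divisible by $N_1h_\ell e$, by (i). The second is divisible by $N_1c$, since $v_\ell(c)=v_\ell(h_\ell f')=v_\ell(\sigma f')$ and $v_\ell(h_\ell e'-y)\ge v_\ell(m)$. This proves the claim.

By Lemma 5.5(a), the requirements (R2) hold and $k_0,k_1,k_2$ are positive. By (5) and the definition of periods,
$$h(e,f)=R^{k_1N_1}L^{k_2N_1}R^{k_3N_1}(y,c_0)\in Y,\qquad h(p,q)=L^{k_0N_0}\gamma\,h(e,f)\in X.$$
So $h$ satisfies $\mathcal R$ and all conditions $h(p_i,q_i)\in X_i$. Restrict it to $V$ and extend it linearly to $\mathbb V$. By Proposition 5.3, this specialization meets the given requirements. ∎
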